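# HOW FAR CAN A LOW-RANK ANCHOR LOOK AHEAD? A NEAR-TIGHT SQUARE-ROOT LAW FOR DETERMINISTIC SERVERS AND IDENTICAL CONVEX CLIENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

FedSALT steers federated local training toward a low-rank lookahead anchor. Its idealized analysis bounds the squared gradient norm with leading term $\Delta/(\tau T)$, where $\Delta$ is the initial gap, $\tau$ the total step size per round, and $T$ the number of rounds. We ask how much any redesign of the anchor could improve this term. Let $n$ be the ratio of the smaller matrix dimension to the anchor rank. We consider identical, noiseless convex clients, with $\tau$ a small constant multiple of the inverse smoothness. For $T$ up to a constant fraction of the parameter count, every deterministic server has worst-case error $\Omega\big(\frac{\Delta}{\tau T}\min\{1,n/T\}\big)$, even with unlimited memory and full access to past gradients. An explicit anchor attains this bound up to one logarithm. A low-rank anchor therefore gives no order improvement during the first $n$ rounds. Afterwards it permits acceleration, at a cost of about $\sqrt n$ times the rounds needed with full rank. The lower bound combines a resisting oracle with a matrix-rigidity argument.

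## 1 INTRODUCTION

Broadcasting a prediction of the next global step is an established way to bring momentum into federated learning (Xu et al., 2021; Kim et al., 2024). FedSALT (Anonymous, 2027) makes this prediction inexpensive by truncating it to rank $r$. Clients are pulled toward the resulting anchor, and in the analyzed model the server simply averages their updates. Theorem 1 of that paper treats the anchor as an error term. Its Corollary 1 absorbs this term when the prediction is accurate. Neither result improves the leading term $\Delta/(\tau T)$.

However, convex problems leave considerable room for improvement, since unrestricted momentum reduces the squared gradient norm at rate $1/T^2$ (Kim & Fessler, 2021). It is unclear how much of this gain can pass through a low-rank anchor. The server receives uncompressed updates, so lower bounds for compressed communication do not apply. The constraint is on movement: each round combines a short step of arbitrary rank with an arbitrarily long step of low rank.

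We determine the effect of this constraint up to a logarithm. Our contributions are as follows.

- We prove a lower bound for all deterministic choices of rank-$r$ anchors and proximal strengths, for horizons up to a constant fraction of the parameter count. When $\tau$ is of the order of the inverse smoothness, it exceeds the classical convex bound (Carmon et al., 2021) by a factor of order $\min\{n,T\}$.
- We construct a hard objective whose pieces can each be passed only by a displacement of high rank. The construction works for square matrices and needs no linear-span assumption.
- We give a deterministic anchor that matches the lower bound in this regime up to one logarithm, for identical noiseless convex clients.

## 2 PROBLEM FORMULATION AND OBSERVATIONS

We use the idealized model of Anonymous (2027, Assumption 2). Consider one module $W\in\mathbb R^{d_{\rm out}\times d_{\rm in}}$ with the Frobenius norm, and write

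$$d=\min\{d_{\rm out},d_{\rm in}\},\qquad D=d_{\rm out}d_{\rm in},\qquad n=\lceil d/r\rceil,\qquad \tau=\eta K.$$

In round $t$, the server chooses an anchor $Z^t$ of rank at most $r$ and strengths $\mu_i^t\in[0,\mu_{\max}]$, where $0<\eta\mu_{\max}<1$. With $U_i^{t,0}=0$ and client weights $p_i>0$ summing to one,

$$U_i^{t,k+1}=U_i^{t,k}-\eta\big[\nabla F_i(W^t+U_i^{t,k})+\mu_i^t(U_i^{t,k}-Z^t)\big],\qquad W^{t+1}=W^t+\sum_ip_iU_i^{t,K}.\tag{1}$$

A **deterministic rank-$r$ server** chooses $Z^t$ and $\mu_i^t$ as arbitrary functions of the history. The history contains every point at which a client evaluated its gradient in an earlier round, together with that gradient and the objective value. After $T$ rounds, the server may also output any matrix $\widehat W$. FedSALT is one such server, with $r=r_{\rm ref}$, for every setting of its other hyperparameters.

### 2.1 Observations

The two standard families of hard objectives do not expose the rank constraint.

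**Quadratics need no anchor.** Let all clients share a convex $L_F$-smooth quadratic with minimizer $W^\star$, Hessian $H$, initial gap $\Delta$, and $\tau L_F\le1$. From FedAvg iterates, the server can form

$$\widehat W=W^\star+P\big((I-\eta H)^K\big)(W^0-W^\star)$$

for any polynomial $P$ of degree $T$ with $P(1)=1$. Make the classical Chebyshev choice $P(\cos^2\phi)=\frac{\sin(2T+1)\phi}{(2T+1)\sin\phi}$. Every eigenvalue $\lambda$ of $H$ satisfies $1-(1-\eta\lambda)^K\ge\tau\lambda/2$, so $\|\nabla F(\widehat W)\|^2\le\Delta/(\tau T^2)$.

**Linear pieces need only rank one.** The usual resisting oracle takes a maximum of linear functions and reveals them one at a time. Once a linear function is known, a rank-one step can give it any value.

A hard objective should therefore have nonlinear pieces that remain difficult to decrease after they are revealed.

## 3 METHOD

We first describe the server that nearly attains the lower bound. It runs an accelerated recursion in its own memory and uses the anchor to make the clients perform approximate proximal steps.

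### 3.1 Controlled Rounds

Give every client the strength $\mu=\min\{\mu_{\max},1/(2\tau)\}$. To apply a matrix $A$ of rank at most $r$, broadcast $Z=A/(1-(1-\eta\mu)^K)$. For identical clients, Eq. (1) becomes

$$W^+=W+A-hg,\qquad h=\eta\sum_{k=0}^{K-1}(1-\eta\mu)^k\in[\tau/2,\tau].\tag{2}$$

Here $g$ is a convex combination of the $K$ local gradients. The server recovers it from $W^+$.

### 3.2 Residual-Tracking Anchor

An epoch has a center $Y$ and lasts $2m$ rounds, indexed locally by $t$. Let $x_t$ be the current global iterate minus $Y$. Starting from $w_0=0$, set

$$\alpha_t^{-1}=2\cdot10^6n+10^{-3}(t-m)_+,$$

$$A_t=\Pi_r\!\left[\frac{1000(1-\alpha_t)w_t-1001x_t}{1002}\right],\qquad w_{t+1}=(1-\alpha_t)w_t-hg_t,\tag{3}$$

where $\Pi_r$ is a best rank-$r$ approximation. The sequence $w_t$ follows a full-rank pull toward the center. The anchor is essentially the truncated residual between this virtual trajectory and the real one. The epoch returns $w_{2m}$.

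### 3.3 Overall Algorithm

For $N$ epochs, set $\theta_N=1$ and define $\theta_k>1$ for $k<N$ by

$$\theta_k(\theta_k-1)=\theta_{k+1}(\theta_{k+1}-\tfrac12).\tag{4}$$

Put $\beta_1=0$ and $\beta_k=(2\theta_k-1)/(2\theta_{k-1})$ for $k\ge2$. This decreasing-momentum design follows OGM-G and FISTA-G (Kim & Fessler, 2021; Lee et al., 2021).

**Algorithm 1** Residual-tracking lookahead

1. Set $m=\lceil C_1n\log(e+T/n)\rceil$, with $C_1$ a large universal constant. If $T<4m$, go to line 5.
2. Set $N=\lfloor T/(2m)\rfloor-1$ and $X_0=X_{-1}=W^0$. Perform lines 3–4 for $k=1,\dots,N$.
3. From the current global iterate, run one epoch with center $Y_k=X_{k-1}+\beta_k(X_{k-1}-X_{k-2})$.
4. Call its output $w^{(k)}$ and set $X_k=Y_k+w^{(k)}$.
5. Run FedAvg ($\mu=0$) in all remaining rounds.

The server stores a constant number of dense matrices and computes one truncated SVD per round. Clients remain stateless.

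## 4 THEORETICAL ANALYSIS

**Assumption 1 (Identical convex clients)** *Every $F_i$ equals a convex, $L_F$-smooth function $F$ with $F(W^0)-\inf F\le\Delta$. Gradients are exact.*

This restriction strengthens the lower bound and limits the upper bound. The lower bound rests on the following geometric fact.

**Proposition 1 (Rigid direction)** *Let $D\ge1000$, and let $\mathcal S\subset\mathbb R^{d_{\rm out}\times d_{\rm in}}$ be a subspace of dimension at most $D/1000$. There is a unit matrix $V\perp\mathcal S$ such that*

$$|\langle V,X\rangle|\le\tfrac56\|P_{\mathcal S^\perp}X\|$$

*whenever $X$ is the sum of an element of $\mathcal S$ and a matrix of rank at most $d/1000$.*

The convex function $\langle V,X\rangle+\frac56\|P_{\mathcal S^\perp}X\|$ thus decreases along $-V$, but no such $X$ makes it negative, however large $X$ is.

**Theorem 1 (Lower bound for deterministic anchors)** *There is a universal $c>0$ with the following property. Fix $\eta,\Delta,L_F>0$, integers $K,r\ge1$, and $1\le T\le D/3000$. Let $n_T=\min\{n,T\}$. For every deterministic rank-$r$ server, some objective satisfying Assumption 1 has*

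$$\|\nabla F(W)\|^2\ge\frac{c\,\Delta\,n_T^2}{T^2(n_T\tau+1/L_F)}\qquad\text{for all }W\in\{W^0,\dots,W^T,\widehat W\}.\tag{5}$$

**Theorem 2 (Upper bound)** *Under Assumption 1 and $\tau L_F\le1/128$, Algorithm 1 satisfies, for a universal $C$ and every $T\ge1$,*

$$\|\nabla F(W^T)\|^2\le\frac{C\Delta}{\tau T}\min\Big\{1,\ \frac nT\log\Big(e+\frac Tn\Big)\Big\}.\tag{6}$$

Suppose both theorems apply and $n_T\tau L_F$ is bounded below by a constant, as it is when $\tau L_F=1/128$. Then Eq. (5) is of order $\frac{\Delta}{\tau T}\min\{1,n/T\}$, with two consequences.

First, for $T\le n$, no deterministic redesign of the sensor, controller, or rank-$r$ anchor improves the order of FedSALT's leading term. This holds even without nonconvexity, heterogeneity, or noise.

Second, let $T_0=\Delta/(\tau\varepsilon)$, the order of FedAvg's worst-case round count for reaching $\|\nabla F\|^2\le\varepsilon$. Within the horizon of Theorem 1, the optimal round count is of order

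$$\min\big\{T_0,\ \sqrt{nT_0}\big\},$$

up to a factor $\sqrt{\log(e+T_0/n)}$.

**Remark 1 (Scope)** With several modules, Theorem 1 applies to any one of them, and Theorem 2 holds with the largest $n$ and modulewise truncation. Both results concern the idealized recursion rather than training on LoRA factors. The constants are large and unoptimized. We do not close the logarithmic gap, prove the lower bound for randomized servers, or prove the upper bound for heterogeneous or noisy clients.

## 5 CONCLUSION

For deterministic servers and identical convex clients, in the regime above, a rank-$r$ anchor gives no order improvement before about $d/r$ rounds. Beyond that point it can accelerate training, and the rank constraint costs a factor of about $\sqrt{d/r}$ in rounds. Truncating the residual to a full-rank virtual trajectory nearly attains this limit.

## REPRODUCIBILITY STATEMENT

The results are theoretical, and Appendices B and C contain their proofs. Apart from textbook facts, the only external result used is Warren's theorem, stated in Appendix B.1.

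## A RELATED WORK

### A.1 Lookahead and Low-Rank Momentum

FedCM and FedACG use momentum without a rank constraint (Xu et al., 2021; Kim et al., 2024). Mahdavinia & Mahdavi (2025) and Wang et al. (2026) compress momentum to save memory. Our results instead optimize over all deterministic low-rank anchors and leave memory unrestricted.

### A.2 Lower Bounds

Carmon et al. (2021) prove the bound $\Omega(L_F\Delta/T^2)$ for $T$ unrestricted deterministic gradient queries on convex functions, and OGM-G attains it. Ma & Chen (2026) and Ma & Zhang (2026) limit the acceleration available from predetermined scalar schedules. He et al. (2023) obtain compression-dependent bounds by choosing unfavorable compressors, which withhold gradient information. In Theorem 1, the server sees every past gradient and selects its own low-rank message.

Smoothing an adaptively chosen maximum of staggered pieces follows Guzmán & Nemirovski (2015). Proposition 1 adapts the sign-pattern counting of Alon et al. (1985), in the spirit of matrix rigidity (Valiant, 1977). The new step is to use cones around rigid directions as the pieces.

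### A.3 Inexact Acceleration and Error Feedback

Accelerating approximate proximal steps follows Monteiro & Svaiter (2013) and Lin et al. (2015). Compressing the distance to a virtual iterate comes from error feedback (Stich et al., 2018; Gruntkowska et al., 2023). Lemma 3 is a form of the identity behind FISTA-G, proved here for completeness. The new ingredient is Lemma 2, which realizes a proximal step of size $\Theta(m\tau)$ in $2m$ rounds, with $m$ nearly linear in $n$.

## B PROOFS OF THE THEORETICAL RESULTS

### B.1 Notation and standard facts

All constants in $O(\cdot)$ and $\Theta(\cdot)$ are universal.

**Sign patterns** (Warren, 1968, Theorem 3). A family of $D$ real polynomials of degree at most $\ell$ in $p\le D$ variables attains at most $(4e\ell D/p)^p$ sign patterns in $\{\pm1\}^D$.

**Moreau envelopes.** Let $f$ be convex and $G'$-Lipschitz. Its envelope $\min_z\{f(z)+\|z-x\|^2/(2s)\}$ is convex, $1/s$-smooth, at most $f$, and has the same infimum. If $u$ is the minimizer, called the proximal point, then the gradient is $(x-u)/s\in\partial f(u)$. In particular, $\|x-u\|\le G's$.

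**Gradient steps.** For convex $L_F$-smooth $F$ and $x^+=x-\eta\nabla F(x)$ with $\eta L_F\le1$,

$$2\eta(F(x^+)-F(u))\le\|x-u\|^2-\|x^+-u\|^2\quad\text{for all }u,\tag{7}$$

$$F(x^+)\le F(x)-\tfrac\eta2\|\nabla F(x)\|^2,\qquad\|\nabla F(x^+)\|\le\|\nabla F(x)\|.\tag{8}$$

### B.2 Proof roadmap and dependencies

Theorem 1 applies Proposition 1 once per phase of training. For Theorem 2, Lemma 1 describes a round, Lemma 2 describes an epoch, and Lemma 3 supplies the weights that combine the epochs.

### B.3 Proof of Proposition 1

Let $k=\lfloor d/1000\rfloor$, and let $\mathcal X$ be the set of matrices $X$ in the statement. Assign each $X$ its entrywise sign pattern, counting zero as positive. This is the pattern of $X+tJ$ for small $t>0$, where $J$ is the all-ones matrix.

After factorizing the low-rank summand, the entries of $X+tJ$ are polynomials of degree at most two in

$$p=k(d_{\rm out}+d_{\rm in})+\dim\mathcal S+1\le0.004D$$

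variables. Warren's bound increases in $p$ on this range, so there are at most $(2000e)^{0.004D}\le e^{0.035D}$ patterns.

Let $B$ have independent uniform $\pm1$ entries. By Hoeffding's inequality, it agrees with a given pattern in more than $2D/3$ entries with probability at most $e^{-D/18}$. This happens for some pattern with probability at most $e^{-0.02D}\le e^{-20}$. Also $\mathbb E\|P_{\mathcal S}B\|^2=\dim\mathcal S$, so $\|P_{\mathcal S}B\|^2>D/100$ with probability at most $1/10$.

Fix $B$ avoiding both events. Discarding the entries that disagree and applying Cauchy–Schwarz gives $\langle B,X\rangle\le\sqrt{2D/3}\,\|X\|$ on $\mathcal X$.

Set $V=P_{\mathcal S^\perp}B/\|P_{\mathcal S^\perp}B\|$. For $X\in\mathcal X$, both $\pm P_{\mathcal S^\perp}X$ belong to $\mathcal X$. Hence

$$|\langle V,X\rangle|=\frac{|\langle B,P_{\mathcal S^\perp}X\rangle|}{\|P_{\mathcal S^\perp}B\|}\le\sqrt{\frac{2/3}{0.99}}\,\|P_{\mathcal S^\perp}X\|\le\tfrac56\|P_{\mathcal S^\perp}X\|.\qquad\square$$

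### B.4 Proof of Theorem 1

Translate so that $W^0=0$. Define

$$q=\min\Big\{T,\ 1+\Big\lfloor\frac d{1000r}\Big\rfloor\Big\},\qquad N=\lceil T/q\rceil+1,\qquad s=q\tau+\frac1{L_F},$$

$$G=\sqrt{\Delta/(24Ns)},\qquad\delta=24Gs.$$

Split the rounds into $N-1$ consecutive phases of at most $q$ rounds each.

**Construction.** We build nested subspaces $\mathcal S_j$, their orthogonal increments $E_j=\mathcal S_j\cap\mathcal S_{j-1}^\perp$, unit matrices $V_j\in E_j$, and the $2$-Lipschitz convex pieces

$$\phi_j(x)=\langle V_j,x\rangle+\tfrac56\|P_{E_j}x\|-j\delta.$$

Start with $\mathcal S_0=\operatorname{span}\{Z^0\}$. At the beginning of phase $j$, obtain $V_j$ from Proposition 1 applied to $\mathcal S_{j-1}$. Since $E_j$ is not yet known, define the provisional functions

$$\phi_j^\circ(x)=\langle V_j,x\rangle+\tfrac56\|P_{\mathcal S_{j-1}^\perp}x\|-j\delta,\qquad f_j^\circ=G\max\{\phi_1,\dots,\phi_{j-1},\phi_j^\circ\}.$$

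Simulate the phase using the Moreau envelope of $f_j^\circ$ with parameter $s$. The simulation also determines the first anchor of the next phase, if there is one. Let $\mathcal S_j$ be spanned by $\mathcal S_{j-1}$, $V_j$, the anchors of phase $j$, and that next anchor. Its dimension is at most $2T\le D/1000$, so Proposition 1 remains applicable.

After the last phase, the server outputs $\widehat W$. Choose a unit $V_N$ orthogonal to $\mathcal S_{N-1}$ and to $\widehat W$, and set $E_N=\operatorname{span}\{V_N\}$. Let $F$ be the Moreau envelope, with parameter $s$, of

$$f=G\max\{\phi_1,\dots,\phi_N,-(N+1)\delta\}.$$

Then $F$ is convex and $L_F$-smooth, and $F(0)-\inf F\le NG\delta=\Delta$.

**Phase $j$ stays in $\mathcal S_j$.** Projecting onto $\mathcal S_j$ does not increase $f_j^\circ$. The proximal point of any $x\in\mathcal S_j$, and hence the simulated gradient, therefore lies in $\mathcal S_j$. The anchors lie there too. By induction on Eq. (1), all iterates of phase $j$ belong to $\mathcal S_j$.

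**Piece $j$ stays high.** Simulated gradients have norm at most $2G$, and $0\le1-\eta\mu_i^t\le1$. Unrolling Eq. (1), each point queried in phase $j$ has the form

$$x=(\text{first iterate of the phase})+(\text{linear combination of its anchors})+b,$$

with $\|b\|\le2Gq\tau\le\delta/12$.

The first iterate and the first anchor lie in $\mathcal S_{j-1}$. The remaining anchors have total rank at most $(q-1)r\le d/1000$. Proposition 1 gives $\phi_j^\circ(x-b)\ge-j\delta$. The proximal point $u$ of $x$ under $f_j^\circ$ satisfies $\|u-x\|\le2Gs=\delta/12$. Consequently,

$$\phi_j^\circ(u)\ge-j\delta-\delta/3.\tag{9}$$

**The simulation is the true run on $F$.** Keep $x$ and $u$ as above, and write $P=P_{\mathcal S_j}$. For every $z$,

$$f(z)\ge G\max_{i\le j}\phi_i(z)=f_j^\circ(Pz).$$

Since $x\in\mathcal S_j$, it follows that

$$f(z)+\frac{\|z-x\|^2}{2s}\ge f_j^\circ(Pz)+\frac{\|Pz-x\|^2}{2s}\ge f_j^\circ(u)+\frac{\|u-x\|^2}{2s}.$$

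Because $u\in\mathcal S_j$, we have $\phi_j(u)=\phi_j^\circ(u)$ and $\phi_i(u)=-i\delta$ for $i>j$. Eq. (9) then gives $f(u)=f_j^\circ(u)$. Thus $u$ is also the proximal point under $f$, and $F$ has the simulated value and gradient at $x$. The server is deterministic, so the two runs coincide.

**All gradients are large.** Each $W\in\{W^0,\dots,W^T,\widehat W\}$ is orthogonal to $V_N$, so $\phi_N(W)=-N\delta$. At its proximal point, $\phi_N\ge-N\delta-\delta/6$, and the constant piece of $f$ is inactive. Therefore

$$\nabla F(W)=G\sum_{j=1}^N\omega_j\big(V_j+\tfrac56B_j\big),$$

for some convex weights $\omega_j$ and matrices $B_j\in E_j$ with $\|B_j\|\le1$. The spaces $E_j$ are mutually orthogonal, so $\langle\nabla F(W),\sum_jV_j\rangle\ge G/6$. Hence

$$\|\nabla F(W)\|^2\ge\frac{G^2}{36N}=\frac{\Delta}{864N^2s}.$$

Finally, $N\le3T/q$ and $n_T/1000\le q\le n_T$, which gives Eq. (5). $\square$

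### B.5 Proof of Theorem 2

If $T<4m$, Eq. (8) gives $\|\nabla F(W^T)\|^2\le2\Delta/(\tau T)$, which implies Eq. (6). Suppose $T\ge4m$. Then $T/(6m)\le N\le T/n$, and it suffices to prove the bound $O(\Delta m/(\tau T^2))$. For large $C_1$,

$$\nu:=1001\prod_{t=0}^{2m-1}(1-\alpha_t)\le1001e^{-m/(2\cdot10^6n)}\le10^{-5}N^{-4}.$$

**Combining the epochs.** Let $\Lambda$ and $\Phi$ be as in Lemma 2, and let $\xi_k$ be its error term for epoch $k$. Take the weights $a_k$ from Lemma 3. For each epoch, apply Eq. (12) at $u=X_{k-1}$ with weight $a_k$, and at $u=X_N$ with weight $a_{k+1}-a_k$.

The left sides telescope to $-2\Lambda a_1(\Phi(X_0)-\Phi(X_N))\ge-2\Lambda a_1\Delta$. Lemma 3 evaluates the inner products on the right. We obtain

$$0.1\sum_ka_{k+1}\|w^{(k)}\|^2\le2\Lambda a_1\Delta+7\sum_ka_{k+1}\xi_k.\tag{10}$$

**Absorbing the errors.** Put $\Sigma=\sum_k\|w^{(k)}\|^2$. For $k\ge2$,

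$$Y_k-Y_{k-1}=w^{(k-1)}+\beta_k(X_{k-1}-X_{k-2}).$$

All $\beta_k$ lie in $[0,1]$, so this matrix has norm at most $2\sum_{i<k}\|w^{(i)}\|$ and squared norm at most $4N\Sigma$. Together with Lemma 2(a), this gives

$$\xi_k\le\nu(12N\Sigma+4\xi_{k-1}).$$

Since $\xi_1=0$, induction yields $\xi_k\le24N\nu\Sigma$. Using $a_{N+1}\le4N^2a_1$,

$$7\sum_ka_{k+1}\xi_k\le672N^4\nu\,a_1\Sigma\le0.05\sum_ka_{k+1}\|w^{(k)}\|^2.$$

Eq. (10) now gives $\sum_ka_{k+1}\|w^{(k)}\|^2\le40a_1\Lambda\Delta$, and in particular $\Sigma\le40\Lambda\Delta$. Since $a_{N+1}\ge N^2a_1/24$,

$$\varrho^2:=\|w^{(N)}\|^2+\xi_N=O(\Lambda\Delta/N^2).$$

**The final rounds.** Let $W'$ be the iterate after epoch $N$, and let $\bar X$ be the point from Lemma 2 for that epoch. Parts (a) and (b) give $\|W'-\bar X\|=O(\varrho)$ and

$$F(u)\ge F(\bar X)-O\big(\varrho(\|u-\bar X\|+\varrho)/\Lambda\big)\quad\text{for all }u.\tag{11}$$

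At least $2m$ FedAvg rounds remain, each consisting of $K$ gradient steps. Let $W''$ and $W'''$ be the iterates after $m$ and $2m$ of these rounds. Recall that $\Lambda=\Theta(m\tau)$. Summing Eq. (7) at $u=\bar X$ and using the monotonicity of $F$ along the steps gives

$$F(W'')\le F(\bar X)+O(\varrho^2/\Lambda),$$

$$4m\tau\big(F(W''')-F(\bar X)\big)+\|W'''-\bar X\|^2\le O(\varrho^2).$$

Inserting Eq. (11) into the second inequality shows that $\|W'''-\bar X\|=O(\varrho)$. Applying Eq. (11) again yields $F(W'')-F(W''')=O(\varrho^2/\Lambda)$. By Eq. (8), this decrease is at least $\frac{m\tau}2\|\nabla F(W^T)\|^2$. Therefore

$$\|\nabla F(W^T)\|^2=O\Big(\frac{\varrho^2}{\Lambda^2}\Big)=O\Big(\frac{\Delta}{m\tau N^2}\Big)=O\Big(\frac{\Delta m}{\tau T^2}\Big).\qquad\square$$

## C SUPPORTING LEMMAS AND AUXILIARY RESULTS

The hypotheses of Theorem 2 hold throughout this section.

### C.1 One controlled round

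**Lemma 1 (Round inequality)** *The update in Eq. (2) satisfies, for all $u$ and $Y$,*

$$2h\big(F(W^+)-F(u)+\langle g,u-Y\rangle\big)\le\|W+A-Y\|^2+\|A\|^2-\|W^+-Y\|^2.$$

**Proof.** Let $U^k$ be the local displacements, $g^k=\nabla F(W+U^k)$, and $R=\max_{k\le K}\|U^k\|$. Smoothness gives $\|g^k-g\|\le2L_FR$. Unrolling Eq. (1) then gives $R\le\|A\|+\tau\|g\|+2\tau L_FR$, so $R\le2\|A\|+4h\|g\|$.

By smoothness and convexity at $W+U^k$,

$$F(W^+)\le F(u)+\langle g^k,W^+-u\rangle+2L_FR^2.$$

Average over $k$ with the weights defining $g$, and multiply by $2h$. Since $hL_F\le1/128$, the remainder satisfies $4hL_FR^2\le\|A\|^2+h^2\|g\|^2$. The claim follows from

$$\|W+A-Y\|^2=\|W^+-Y\|^2+2h\langle g,W^+-Y\rangle+h^2\|g\|^2.\qquad\square$$

### C.2 One epoch

**Lemma 2 (Approximate proximal step)** *Suppose $\nu=1001\prod_{t<2m}(1-\alpha_t)\le1$. Define*

$$\omega_t=\prod_{j=t+1}^{2m-1}(1-\alpha_j),\qquad\Lambda=h\sum_{t=0}^{2m-1}\omega_t,\qquad\Phi(u)=\min_z\Big\{F(z)+\frac{\|z-u\|^2}{\Lambda}\Big\}.$$

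*Then $\Lambda=\Theta(m\tau)$. Consider an epoch with center $Y$ that starts at $W$, ends at $W'$, and returns $w$. Put $\xi=\nu\|W-Y\|^2$ and $X=Y+w$. There is a point $\bar X$ such that, for all $u$:*

*(a) $\|W'-Y\|^2\le2(\|w\|^2+\xi)$ and $\|\bar X-Y\|^2\le5(\|w\|^2+\xi)$;*

*(b) $2\Lambda(F(\bar X)-F(u))\le2\langle w,u-Y\rangle+\xi$;*

*(c) the envelope satisfies*

$$2\Lambda\big(\Phi(X)-\Phi(u)\big)\le2\langle w,u-X\rangle+0.9\|w\|^2+7\xi.\tag{12}$$

**Proof.** Translate so that $Y=0$.

*Size of $\Lambda$.* Let $\ell_0=0$ and $\ell_{t+1}=(1-\alpha_t)\ell_t+1$, so that $\Lambda=h\ell_{2m}$. Since $\alpha_{t+1}^{-1}\le\alpha_t^{-1}+10^{-3}$,

$$\alpha_{t+1}^{-1}-1.001\ell_{t+1}\le(1-\alpha_t)\big(\alpha_t^{-1}-1.001\ell_t\big).$$

Iterate this, using $\prod_t(1-\alpha_t)\le10^{-3}$ and $\alpha_0^{-1}\le\alpha_{2m}^{-1}$, to get

$$\alpha_{2m}\ell_{2m}\ge0.999/1.001.\tag{13}$$

Together with $\alpha_{2m}^{-1}\ge10^{-3}m$ and $\ell_{2m}\le2m$, this proves $\Lambda=\Theta(m\tau)$.

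*Choice of the anchor.* Define $\Psi_t=\|x_t\|^2+1000\|w_t-x_t\|^2$ and

$$Q_t(A)=\|x_t+A\|^2+\|A\|^2+1000\|(1-\alpha_t)w_t-x_t-A\|^2.$$

The gradient cancels in $w_{t+1}-x_{t+1}=(1-\alpha_t)w_t-x_t-A_t$. Lemma 1 therefore reads

$$2h\big(F(x_{t+1})-F(u)+\langle g_t,u\rangle\big)+\Psi_{t+1}\le Q_t(A_t).\tag{14}$$

Completing the square shows that $A_t$ in Eq. (3) minimizes $Q_t$ over matrices of rank at most $r$.

To bound this minimum, partition the rows, or the columns if they are fewer, into $n$ blocks of size at most $r$. Let $\tilde A$ equal $-\alpha_tnx_t$ on a uniformly random block and zero elsewhere. Then $\mathbb E\tilde A=-\alpha_tx_t$ and $\mathbb E\|\tilde A\|^2=\alpha_t^2n\|x_t\|^2$. Hence

$$Q_t(A_t)\le\mathbb EQ_t(\tilde A)\le(1-2\alpha_t+1002\alpha_t^2n)\|x_t\|^2+1000(1-\alpha_t)^2\|w_t-x_t\|^2.$$

Since $1002\alpha_tn\le10^{-3}$, the right side is at most $(1-1.999\alpha_t)\Psi_t$. With $\gamma_t=0.999\alpha_t$, this is at most $(1-\alpha_t)(1-\gamma_t)\Psi_t$.

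*Summation.* In Eq. (14), use $\Psi_{t+1}\ge\gamma_{t+1}\|x_{t+1}\|^2+(1-\gamma_{t+1})\Psi_{t+1}$. Multiply by $\omega_t$ and sum, so that the terms $(1-\gamma_t)\Psi_t$ telescope.

Let $\bar X$ be the $\omega$-weighted average of the $x_{t+1}$. Jensen's inequality, Eq. (13), and $\Psi_0=1001\|x_0\|^2$ give

$$2\Lambda\big(F(\bar X)-F(u)\big)+0.99\|\bar X\|^2+0.995\Psi_{2m}\le2\langle w,u\rangle+\xi.\tag{15}$$

This proves (b). Setting $u=\bar X$ and applying Young's inequality proves (a).

*Passing to the envelope.* Put $S=\|\bar X\|^2+\|w\|^2$. Since $\Psi_{2m}\ge\frac{1000}{1001}\|w\|^2$, the two quadratic terms on the left of Eq. (15) total at least $0.99S$. Taking $u=\bar X$ gives

$$\|\bar X-w\|^2\le0.01S+\xi.$$

Moreover,

$$\|w\|^2-\|\bar X\|^2\le\|\bar X-w\|\sqrt{2S}\le5\|\bar X-w\|^2+0.1S.$$

It follows that $2\|w\|^2\le1.15S+5\xi$, that is,

$$1.6\|w\|^2\le0.92S+4\xi.\tag{16}$$

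Eq. (15) provides an affine lower bound on $F$. Inserting it into the definition of $\Phi$ gives

$$2\Lambda\Phi(u)\ge2\Lambda F(\bar X)+0.99S-\xi-2\langle w,u\rangle-\tfrac12\|w\|^2.$$

On the other hand, $2\Lambda\Phi(w)\le2\Lambda F(\bar X)+2\|\bar X-w\|^2$. Subtracting and using Eq. (16),

$$\begin{aligned}2\Lambda\big(\Phi(w)-\Phi(u)\big)&\le2\langle w,u\rangle+\tfrac12\|w\|^2-0.97S+3\xi\\&\le2\langle w,u\rangle-1.1\|w\|^2+7\xi.\end{aligned}$$

Since $X=w$, this is Eq. (12). $\square$

### C.3 The outer recursion

**Lemma 3 (Momentum identity)** *There are weights $0<a_1<\dots<a_{N+1}$ with $N^2/24\le a_{N+1}/a_1\le4N^2$ such that*

$$2\sum_{k=1}^N\big\langle w^{(k)},\,a_k(X_k-X_{k-1})-(a_{k+1}-a_k)(X_N-X_k)\big\rangle=\sum_{k=1}^Na_{k+1}\|w^{(k)}\|^2.$$

**Proof.** Let $\pi_1=1$ and $\pi_k=\beta_k\pi_{k-1}$ for $k\ge2$. Then

$$X_k-X_{k-1}=\sum_{i\le k}\frac{\pi_k}{\pi_i}w^{(i)}.$$

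Eq. (4) is equivalent to $\theta_k=1+\beta_{k+1}\theta_{k+1}$, so $\sum_{l=k}^N\pi_l=\theta_k\pi_k$. Set $a_k=(2\theta_k-1)/\pi_k$ and $a_{N+1}=2/\pi_N$. Then $a_{k+1}=2\theta_k/\pi_k$ and $a_{k+1}-a_k=1/\pi_k$.

Expand the sum on the left, without its factor two. For $i<k$, the coefficient of $\langle w^{(i)},w^{(k)}\rangle$ is

$$\frac{(2\theta_k-1)-(\theta_k-1)-\theta_k}{\pi_i}=0.$$

The coefficient of $\|w^{(k)}\|^2$ is $\theta_k/\pi_k=a_{k+1}/2$. This proves the identity.

Eq. (4) also gives $\theta_{k+1}+\frac14\le\theta_k\le\theta_{k+1}+1$. Thus $\chi_k=\theta_k(2\theta_k-1)$ satisfies $\chi_N=1$ and $N^2/8\le\chi_1\le2N^2$. We have $a_{N+1}/a_N=2$ and, for $k<N$,

$$\frac{a_{k+1}}{a_k}=\frac{\chi_k}{\chi_{k+1}}\Big(1-\frac1{(2\theta_k-1)^2}\Big).$$

Since $2\theta_k-1\ge(N-k+2)/2$, the product of the factors in parentheses lies between $\prod_{i\ge3}(1-4/i^2)=1/6$ and $1$. Therefore $\chi_1/3\le a_{N+1}/a_1\le2\chi_1$, which gives the stated bounds. $\square$
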